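# A short proof of the sure screening property of censored quantile correlation screening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give an elementary proof of the exponential deviation bound and the sure screening property stated by Liu and Chen (2020) for right censored data. It combines a moment identity for exponential spacings, a telescoping sum and Hoeffding's inequality. It needs no U-statistics, no convergence of estimated quantiles and no quoted bound for the Kaplan–Meier estimator. We assume a continuous survival distribution, independent censoring, bounded standardized covariates and a lower bound on the variance of the quantile scores. The last condition is used in the original proof but omitted from the original statement. It holds automatically for equally spaced levels in a fixed compact subinterval of (0,1), provided that failures are observed with positive probability. For levels sampled uniformly from (0,1), the deviation bound can fail without it, whereas the sure screening bound remains true under the same proviso.

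**KEYWORDS** Censored quantile correlation; Kaplan–Meier estimator; self-consistency; sure screening property

## 1. Introduction

Survival studies often record far more covariates than subjects. Following Fan and Lv (2008), a common first step is to rank the covariates by a marginal utility and discard those with small values. Such a procedure has the sure screening property if it retains all active covariates with probability tending to one. The usual route to this property is an exponential bound for the error of the estimated utility.

Many utilities have been analyzed in this way. For complete data, Zhu et al. (2011) studied model-free ranking, and Ma and Zhang (2016) used the quantile correlation of Li, Li, and Tsai (2015). For censored data, Wu and Yin (2015) brought the redistribution-of-mass weights of Efron (1967) and Portnoy (2003) into quantile screening. Liu and Chen (2020) combined these weights with quantile correlation and averaged over the levels, obtaining the procedure cQC-SIS. Xu and Huang (2021) studied a related index.

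The main result of Liu and Chen (2020) is their Theorem 2, and theirs is the only proof of it that we know. That proof passes to a U-statistic of order three. It then treats the two hard terms, the estimated weights and the estimated variances, by analogy with Lemma 3 of Chen, Chen, and Wang (2018) and with Xu and Huang (2018). Familiar Kaplan–Meier bounds do not dispose of these terms directly, because they weaken where few subjects remain at risk. The inequality of Bitouzé, Laurent, and Massart (1999) weights the error by the censoring survival function, and Cui and Papanicolaou (2026) assume a lower bound on the probability of being at risk. Screening results often impose a similar follow-up condition (Chen, Peng, and Zhou 2026), but the theorem considered here has none.

In this article, we prove the theorem by bounding a single quantity, the average absolute error of the estimated scores. Three observations suffice. First, at an observation with $r$ subjects at risk, the relative Kaplan–Meier error is of order $r^{-1/2}$. This averages to order $n^{-1/2}$ for any censoring distribution. Second, the score of a censored subject is a Lipschitz function of the log survival probability. Third, the score errors of the uncensored subjects all have the same sign, and the estimated scores sum to almost zero. The uncensored errors are therefore controlled by the censored ones, and the estimated quantiles never have to be analyzed.

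The underlying tools are classical. Lemma 1 uses exponential spacings (Rényi 1953) and a likelihood ratio martingale (Andersen et al. 1993), of which the Kaplan–Meier ratio martingale of Gill (1980) is a special case. Yang (1992) gave earlier inequalities for this ratio. The identity in Lemma 2 is the self-consistency of Efron (1967). Our contribution is to combine them through the sign argument.

Section 2 describes the procedure and states the results. Section 3 examines the variance condition through two examples, and Section 4 contains a brief discussion. The theorems are proved in the appendix.

## 2. The screening procedure and its theoretical properties

Let $T$ be a survival time with continuous distribution function $F$, and let $C$ be a censoring time independent of $T$. Both assumptions are implicit in Liu and Chen (2020), who use a density of $T$ and the Kaplan–Meier estimator. Put $Y=T\wedge C$ and $\delta=I(T\le C)$. We assume $\pi_0=P(\delta=1)>0$, since otherwise the utility is undefined.

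The covariates $X=(X_1,\dots,X_p)^\top$ are standardized, so that $EX_k=0$ and $EX_k^2=1$. The active set $\mathcal M$ consists of the $q$ indices $k$ for which $F(t\mid X)$ depends on $X_k$. We observe $(Y_i,\delta_i,X_i)$ for $n\ge2$ independent and identically distributed subjects, and write $\mathbb P_n$ for the sample average.

For $0<\tau<1$, let $Q_\tau=\inf\{y:F(y)\ge\tau\}$. Since $Y<Q_\tau$ exactly when $F(Y)<\tau$, the weighted score $\phi_\tau(Y-Q_\tau)$ of Liu and Chen (2020) equals

$$
\phi_\tau=\tau-I\{F(Y)<\tau\}\left\{1-\frac{(1-\delta)(1-\tau)}{1-F(Y)}\right\}.\tag{1}
$$

Their estimated score $\hat\phi_\tau$ is (1) with the Kaplan–Meier estimator $\hat F$ in place of $F$. Here $\hat Q_\tau=\inf\{y:\hat F(y)\ge\tau\}$, with $\inf\emptyset=\infty$. Both scores lie in $[-1,1]$. Independence of $T$ and $C$ gives $\phi_\tau=\tau-P\{F(T)<\tau\mid Y,\delta\}$. As $F(T)$ is uniform,

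$$
E\phi_\tau=0,\qquad E|\phi_\tau-\phi_\sigma|\le2|\tau-\sigma|.\tag{2}
$$

Define

$$
a_k(\tau)=E(\phi_\tau X_k),\qquad v(\tau)=E\phi_\tau^2,
$$

$$
\hat a_k(\tau)=\mathbb P_n(\hat\phi_\tau X_k),\qquad \hat v(\tau)=\mathbb P_n\hat\phi_\tau^2-(\mathbb P_n\hat\phi_\tau)^2.
$$

Since $P(C\ge t)$ is nonincreasing in $t$,

$$
v(\tau)\ge(1-\tau)^2P(\delta=1,\ T<Q_\tau)\ge\pi_0\,\tau(1-\tau)^2.\tag{3}
$$

The censored quantile correlation is $\rho_k(\tau)=a_k(\tau)/\sqrt{v(\tau)}\in[-1,1]$. If the level $\tau$ has distribution $\mu$, the utility and its estimator are

$$
\omega_k=\int\rho_k^2\,d\mu,\qquad
\hat\omega_k=\frac1n\sum_{j=1}^n\frac{\hat a_k^2(\tau_j)}{\hat v(\tau_j)}.
$$

A term with zero denominator may be given any value in $[0,\infty]$. Liu and Chen (2020) describe sampled levels and equally spaced levels, and we treat both:

(L1) The $\tau_j$ are a random sample, independent of the data, from a distribution $\mu$ on $(0,1)$.

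(L2) The $\tau_j$ are equally spaced from $c_1$ to $c_2$, where $0<c_1<c_2<1$ are nonrandom, and $\mu$ is uniform on $[c_1,c_2]$.

For constants $c>0$ and $0\le\kappa<1/2$, the selected set is $\hat{\mathcal M}=\{k:\hat\omega_k\ge cn^{-\kappa}\}$.

We keep the original numbering of the conditions. Write $\Sigma=\mathrm{cov}(X_{\mathcal M})$, $\Gamma=\mathrm{cov}(X_{\mathcal M},X_{\mathcal M^c}^\top)$ and $\Omega=\int a_{\mathcal M}a_{\mathcal M}^\top v^{-1}d\mu$.

(C1) $T$ and $X$ are independent given $\beta^\top X_{\mathcal M}$.

(C2) $E(X\mid\beta^\top X_{\mathcal M})=\mathrm{cov}(X,X_{\mathcal M}^\top)\beta(\beta^\top\Sigma\beta)^{-1}\beta^\top X_{\mathcal M}$.

(C3) $q^2\lambda_{\max}(\Omega)\lambda_{\max}(\Gamma\Gamma^\top)<\lambda_{\min}^2(\Sigma)\min_{k\in\mathcal M}\omega_k$.

(C4) $|X_k|\le K$ for all $k$, where necessarily $K\ge1$.

(C5) Near each $Q_{\tau_j}$, $F$ has a continuous density bounded away from zero and infinity.

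(C6) $v(\tau_j)\ge m_0>0$ for all $j$, almost surely if the levels are random.

The first result is the population ranking property, which we include for completeness.

**Theorem 1.** *If $C$ is independent of $(T,X)$ and (C1)–(C3) hold, then $\max_{k\notin\mathcal M}\omega_k<\min_{k\in\mathcal M}\omega_k$.*

The main theorem follows, with explicit constants.

**Theorem 2.** *Suppose that the levels follow (L1) or (L2), and that (C4) and (C6) hold. Put $C_0=\{m_0\min(c,1)/(250K^2)\}^2$. Then*

$$
P\Big(\max_{1\le k\le p}|\hat\omega_k-\omega_k|\ge cn^{-\kappa}\Big)\le10np\exp(-C_0n^{1-2\kappa}).\tag{4}
$$

*If also $\min_{k\in\mathcal M}\omega_k\ge2cn^{-\kappa}$, then*

$$
P(\mathcal M\subset\hat{\mathcal M})\ge1-10nq\exp(-C_0n^{1-2\kappa}).\tag{5}
$$

These are the original rates for the whole range of $\kappa$, and (C1)–(C3) and (C5) are not needed. The original statement lists only (C1)–(C5). However, (C6) is among that paper's standing assumptions, and its proof uses (C6) to absorb the reciprocal variance into a constant in the term $I_{11}$.

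Section 3 shows that (C6) is automatic under (L2) with fixed endpoints. It also shows that, under (L1) with standard uniform levels, (C1)–(C5) do not imply a bound of the form (4). Only the sure screening half of the printed statement survives in that case.

**Theorem 3.** *Suppose that the levels follow (L1) with $\mu$ standard uniform, that (C4) holds, and that $\min_{k\in\mathcal M}\omega_k\ge2cn^{-\kappa}$. Then (5) holds with $C_0$ replaced by a positive constant depending only on $c$, $K$ and $\pi_0$.*

## 3. Examples on the variance condition

**Example 1.** Under (L2), inequality (3) gives (C6) with $m_0=\pi_0c_1(1-c_2)^2$. Thus, among (C1)–(C6), only (C4) has to be assumed in Theorem 2.

**Example 2.** Take (L1) with $\mu$ standard uniform, $p=2$ and $n\ge3$. Let $T$ and $C$ be independent standard exponential variables. Let $X_1=\mathrm{sign}(T-\log2)$, and let $X_2$ be an independent symmetric random sign.

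Then $\mathcal M=\{1\}$, $\omega_2=0$ and $\Gamma=0$. Also $\omega_1>0$, because $a_1$ is continuous and $a_1(1/2)=2v(1/2)>0$. Hence (C1)–(C5) hold with $\beta=1$. Passing to logarithms of the times changes neither $\omega_k$ nor $\hat\omega_k$, and allows neighborhoods of fixed width in (C5).

With probability $1/8$, the smallest observation is censored while the second smallest and the largest are uncensored. On this event every $\hat Q_\tau$ is finite. Every $\hat v(\tau)$ is positive, since the first estimated score is zero and the second is not. For $\tau\le1/n$, all estimated scores but the first equal $\tau$. Therefore

$$
\hat a_2^2(\tau)/\hat v(\tau)=B^2/(n-1),
$$

where $B$ is the sum of $X_2$ over the other $n-1$ subjects.

It follows that $\hat\omega_2\ge1$ if, in addition, $B\ge n^{3/4}$ and at least $\lceil\sqrt n\rceil$ levels are at most $1/n$. The first event has probability at least $\exp\{-O(\sqrt n)\}$ by Stirling's formula. The second has probability at least $n^{-\lceil\sqrt n\rceil}$. All three events are independent, so

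$$
P(|\hat\omega_2-\omega_2|\ge1)\ge\exp\{-O(\sqrt n\log n)\}.
$$

For $c=1$ and $\kappa<1/4$, this rules out every bound $O\{np\exp(-C_0n^{1-2\kappa})\}$ with $C_0>0$.

## 4. Discussion

The scores involve $\hat F$ only at the observed times, and the utility needs their accuracy only on average. This is why the proof requires no follow-up condition and applies even at levels whose quantiles are not identifiable. Lemmas 1 and 2 do not involve the covariates, so they may be useful for other utilities built from the same weights.

We have not optimized the constants. Like the original theorem, our results do not address the data-dependent endpoint $c_2$ used in the simulations of Liu and Chen (2020).

## Appendix: Proofs of the theorems

**Proof of Theorem 1.** This condenses the argument of Zhu et al. (2011) and Liu and Chen (2020), and is not used later. Let $A=\beta(\beta^\top\Sigma\beta)^{-1}\beta^\top$. Since $\Sigma^{1/2}A\Sigma^{1/2}$ is an orthogonal projection, $\|A\|\le1/\lambda_{\min}(\Sigma)$.

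For $k\notin\mathcal M$, let $g_k$ be the corresponding column of $\Gamma$. Conditioning on $\beta^\top X_{\mathcal M}$ and using (C1) and (C2) gives $a_k=g_k^\top Aa_{\mathcal M}$. Hence

$$
\omega_k=g_k^\top A\Omega Ag_k\le\lambda_{\max}(\Omega)\lambda_{\max}(\Gamma\Gamma^\top)/\lambda_{\min}^2(\Sigma),
$$

and (C3) applies. ∎

For Theorem 2, relabel the subjects so that $Y_1\le\dots\le Y_n$. Almost surely, ties occur only among censored subjects, and we break them by the original labels. Put $r_i=n-i+1$, $\hat S_0=1$ and

$$
S_i=1-F(Y_i),\qquad \hat S_i=1-\hat F(Y_i)=\prod_{l\le i}\Big(1-\frac{\delta_l}{r_l}\Big),\qquad d_i=\min\Big\{1,\Big|\log\frac{\hat S_i}{S_i}\Big|\Big\},
$$

with $d_i=1$ if $\hat S_i=0$.

**Lemma 1.** *For $x\ge1$, we have $P(\mathbb P_nd>10\sqrt{x/n})\le2ne^{-x}$.*

*Proof.* Apply the map $-\log(1-F)$ to all survival and censoring times. Almost surely this preserves every comparison involving a survival time, so it changes no subject's $\delta_i$, $S_i$ or $\hat S_i$. We may thus assume that $T$ is standard exponential, so that $S_i=e^{-Y_i}$. Set $Y_0=0$.

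Condition on all censoring times and on the labels, times and types of the first $l-1$ observations. By lack of memory, the $r_l$ remaining residual lifetimes are independent standard exponentials. Hence $r_l(Y_l-Y_{l-1})=Z\wedge z$ and $\delta_l=I(Z\le z)$, where $Z$ is standard exponential and $z\in[0,\infty]$ is fixed by the conditioning. For $\theta<1$,

$$
E\{(1-\theta)^{I(Z\le z)}e^{\theta(Z\wedge z)}\}=\int_0^z(1-\theta)e^{-(1-\theta)u}\,du+e^{-(1-\theta)z}=1.
$$

Let $1\le|\lambda|\le r_i/2$. Taking $\theta=\lambda/r_l$ and conditioning successively for $l=i,\dots,1$, we get

$$
E\Big\{S_i^{-\lambda}\prod_{l\le i}(1-\lambda/r_l)^{\delta_l}\Big\}=1.
$$

The bound $|\log(1-y)+y|\le y^2$ for $|y|\le1/2$, used twice, gives

$$
\lambda\log(1-1/r_l)\le\log(1-\lambda/r_l)+2\lambda^2/r_l^2.
$$

As $\sum_{l\le i}r_l^{-2}\le2/r_i$, it follows that $E(\hat S_i/S_i)^\lambda\le\exp(4\lambda^2/r_i)$.

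If $r_i\ge4x$, Markov's inequality with $\lambda=\pm\sqrt{xr_i}$ yields

$$
P(d_i>5\sqrt{x/r_i})\le2e^{-x}.
$$

If $r_i<4x$, this is trivial because $d_i\le1$. A union bound and $\sum_ir_i^{-1/2}\le2\sqrt n$ finish the proof. ∎

**Lemma 2.** *Almost surely, for every $\tau\in(0,1)$,*

$$
0\le\mathbb P_n\hat\phi_\tau\le\frac1n,\qquad
\mathbb P_n|\hat\phi_\tau-\phi_\tau|\le2\,\mathbb P_nd+|\mathbb P_n\phi_\tau|+\frac1n.
$$

*Proof.* Let $m\in\{0,\dots,n\}$ be the largest index with $\hat S_m>1-\tau$. For $1\le i\le m$, the product formula gives

$$
\frac{1-\delta_i}{\hat S_i}=\frac{n-i+1}{\hat S_{i-1}}-\frac{n-i}{\hat S_i}.
$$

The sum of the estimated scores therefore telescopes:

$$
n\mathbb P_n\hat\phi_\tau=n\tau-m+(1-\tau)\Big(n-\frac{n-m}{\hat S_m}\Big)=(n-m)\Big(1-\frac{1-\tau}{\hat S_m}\Big).
$$

This is zero if $m=n$. Otherwise it lies in $[0,1]$, because $\hat S_m>1-\tau\ge\hat S_{m+1}\ge\hat S_m\{1-1/(n-m)\}$.

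Let $e_i$ be the value of $\hat\phi_\tau-\phi_\tau$ for subject $i$. If $\delta_i=0$, the score (1) is $\tau-1+\min\{1,(1-\tau)/S_i\}$. This is a 1-Lipschitz function of $\log S_i$ with values in an interval of length one, so $|e_i|\le d_i$.

If $\delta_i=1$, then $e_i=I(Y_i<Q_\tau)-I(Y_i<\hat Q_\tau)$. These errors are all nonnegative or all nonpositive. Hence

$$
\sum_{\delta_i=1}|e_i|=\Big|\sum_{i=1}^ne_i-\sum_{\delta_i=0}e_i\Big|\le1+n|\mathbb P_n\phi_\tau|+\sum_{i=1}^nd_i.
$$

Add the censored terms and divide by $n$. ∎

**Proof of Theorem 2.** We use Hoeffding's (1963) inequality in the following form. An average of $n$ independent variables in $[-b,b]$ differs from its mean by more than $2b\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$.

Condition on the levels, and take any $\varepsilon>0$ with $n\varepsilon^2\ge1$, so that $1/n\le\varepsilon$. By Lemma 1 and Hoeffding's inequality, outside an event of probability at most $(6n+2np)e^{-n\varepsilon^2}\le8npe^{-n\varepsilon^2}$, we have

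$$
\mathbb P_nd\le10\varepsilon,\quad|\mathbb P_n\phi_\tau|\le2\varepsilon,\quad|\mathbb P_n\phi_\tau^2-v(\tau)|\le2\varepsilon,\quad|\mathbb P_n(\phi_\tau X_k)-a_k(\tau)|\le2K\varepsilon
$$

for all $k$ and all $\tau\in\{\tau_1,\dots,\tau_n\}$. Lemma 2 then gives $\mathbb P_n|\hat\phi_\tau-\phi_\tau|\le23\varepsilon$ and $(\mathbb P_n\hat\phi_\tau)^2\le\varepsilon$. Since the scores lie in $[-1,1]$,

$$
|\hat a_k(\tau_j)-a_k(\tau_j)|\le25K\varepsilon,\qquad|\hat v(\tau_j)-v(\tau_j)|\le50\varepsilon\qquad\text{for all }j,k.\tag{6}
$$

So far (C6) has not been used.

Next, consider numbers with $|a|,|a'|\le K$, $a^2\le v$ and $v\ge m_0$. If $|a'-a|\le K\eta$ and $|v'-v|\le2\eta\le m_0/2$, then $v'\ge m_0/2$ and

$$
\Big|\frac{a'^2}{v'}-\frac{a^2}{v}\Big|=\frac{|a'^2-a^2+(a^2/v)(v-v')|}{v'}\le\frac{8K^2\eta}{m_0}.\tag{7}
$$

Now put $t=\min(c,1)n^{-\kappa}$ and $\varepsilon=m_0t/(250K^2)$, so that $n\varepsilon^2=C_0n^{1-2\kappa}$. We may assume $n\varepsilon^2\ge1$, since otherwise (4) is trivial. Let $\bar\omega_k=n^{-1}\sum_j\rho_k^2(\tau_j)$. On the event (6), inequality (7) with $\eta=25\varepsilon$ gives

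$$
\max_k|\hat\omega_k-\bar\omega_k|\le200K^2\varepsilon/m_0=4t/5.
$$

It remains to compare $\bar\omega_k$ with $\omega_k$.

- Under (L1), Hoeffding's inequality gives $\max_k|\bar\omega_k-\omega_k|\le2\varepsilon<t/5$ outside an event of probability at most $2pe^{-n\varepsilon^2}$.
- Under (L2), $\tau_j$ lies in the $j$th of $n$ equal closed subintervals of $[c_1,c_2]$. On that subinterval, (2) gives $E|\phi_\tau-\phi_{\tau_j}|\le2/n\le2\varepsilon$. Applying (7) with $\eta=2\varepsilon$ and averaging gives $|\bar\omega_k-\omega_k|\le16K^2\varepsilon/m_0<t/5$.

In both cases $\max_k|\hat\omega_k-\omega_k|<t$ outside an event of probability at most $10npe^{-n\varepsilon^2}$. This proves (4).

Finally, apply (4) to the $q$ active covariates alone. Outside its exceptional event, $\hat\omega_k>\omega_k-cn^{-\kappa}\ge cn^{-\kappa}$ for all $k\in\mathcal M$, which proves (5). ∎

**Proof of Theorem 3.** Put $t=cn^{-\kappa}$ and fix $k\in\mathcal M$, so that $2t\le\omega_k\le1$. We first show that the extreme levels contribute little to $\omega_k$.

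Let $N_\tau=\phi_\tau/(1-\tau)$ and $\sigma<\tau$. By (1), $N_\sigma=N_\tau$ on $\{F(Y)<\sigma\}$. On the complement, which has probability at most $1-\sigma$, $N_\sigma$ is constant. Both variables have mean zero, so $N_\sigma$ and $N_\tau-N_\sigma$ are orthogonal. Each therefore has $L^2$ norm at most that of $N_\tau$, and the Cauchy–Schwarz inequality gives

$$
|\rho_k(\tau)|\le\frac{|E(X_kN_\sigma)|+|E\{X_k(N_\tau-N_\sigma)\}|}{\|N_\tau\|_2}\le|\rho_k(\sigma)|+K\sqrt{1-\sigma}.
$$

Some $\sigma\in[1-\sqrt t,\,1-\sqrt t/2]$ satisfies $\rho_k^2(\sigma)\le2\omega_k/\sqrt t$. For all $\tau>\sigma$ we then have

$$
\rho_k^2(\tau)\le4\omega_k/\sqrt t+2K^2\sqrt t\le5K^2\omega_k/\sqrt t.
$$

Let $J=[t/4,\ 1-\sqrt t/(40K^2)]$. Each of the two intervals outside $J$ contributes at most $\omega_k/8$ to $\omega_k$, so $\int_J\rho_k^2\,d\tau\ge3t/2$. By (3), $v\ge\gamma t$ on $J$, where $\gamma=\pi_0/(3200K^4)$.

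Take $\varepsilon=\alpha t$ with $0<\alpha<\gamma/50$. As before, we may assume $n\varepsilon^2\ge1$. Outside an event of probability at most $10nqe^{-n\varepsilon^2}$, all active covariates satisfy (6) and, by Hoeffding's inequality,

$$
\frac1n\sum_{\tau_j\in J}\rho_k^2(\tau_j)\ge(3/2-2\alpha)t.
$$

At each $\tau_j\in J$, (6) gives $0<\hat v\le(1+50\alpha/\gamma)v$ and $|\hat a_k/\sqrt v-\rho_k|\le25K\alpha\sqrt{t/\gamma}$. Drop the nonnegative terms of $\hat\omega_k$ with $\tau_j\notin J$. The Euclidean triangle inequality then yields

$$
\sqrt{\hat\omega_k}\ge\frac{\sqrt{3/2-2\alpha}-25K\alpha/\sqrt\gamma}{\sqrt{1+50\alpha/\gamma}}\,\sqrt t.
$$

The fraction exceeds one for a sufficiently small $\alpha$ depending only on $K$ and $\pi_0$. Thus $\hat\omega_k\ge t$ for every $k\in\mathcal M$, and (5) holds with the constant $\alpha^2c^2$. ∎
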